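# Propagation of illusory rings above the Turing threshold: A case for the asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** To understand how a localised funnel pattern can induce illusory rings far from where it is displayed, we study the Amari equation started from rest, at any coupling strength above the Turing threshold. The kernel is a difference of Gaussians whose inhibitory part is at least as strong, and at least $\sqrt2$ times as wide, as its excitatory part. The response function is a sigmoid that is steepest at the rest state. We prove that every localised stimulus with non-zero angular mean, however faint, emits closed rings that spread at exactly the linear spreading speed $c_*$. More precisely, no activity spreads faster, and for each $N$ and every large $T$ there are $N$ alternating rings at some time $T+o(T)$ and cortical distance $c_*T+o(T)$. Their contrast is bounded below independently of $T$ and of the strength of the stimulus. The funnels of Billock and Tsou have zero angular mean. For them, and for analytic response functions, this happens if and only if the response function is not odd. We also determine the exact supercritical phase diagram of the piecewise linear responses that saturate at two non-zero levels.

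## 1. Introduction

A regular pattern can make an observer see contours where nothing is displayed. MacKay (1957) found that a fan of rays (a funnel) evokes concentric rings (a tunnel). Billock and Tsou (2007) confined the funnel to the fovea and flickered the blank surround, and their subjects saw a tunnel in that surround. The retino-cortical map $\rho e^{i\theta}\mapsto(\log\rho,\theta)$ turns the visual field into a cylinder. The stimulus then occupies one half of the cylinder, and the illusion consists of closed stripes on the other half.

We describe the activity of the primary visual cortex (V1) by the equation of Amari (1977),

$$\partial_t a=-a+\mu\,\omega*f(a)+I,\qquad a(\cdot,0)=0. \tag{NF}$$

Here $\omega$ is a Mexican-hat kernel, $f$ a sigmoid, $I$ the static stimulus and $\mu$ the coupling strength. The rest state loses stability at the Turing threshold $\mu_c$.

Tamekue, Prandi and Chitour (2022) studied the stationary states of (NF) for small $\mu$. They proved that a linear $f$ cannot produce Billock and Tsou's rings. Their simulations pointed to the asymmetry of $f$ as the missing ingredient, and they raised the problem of a theory for general response functions. Tamekue et al. (2024) ruled out further responses, including odd ones, and treated the positive cases by numerical analysis. Tamekue et al. (2023) on the MacKay effect, and Bolelli and Prandi (2024) on flicker, also work below $\mu_c$. There, however, every response fades exponentially away from the stimulus (Remark 1).

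We therefore take $\mu>\mu_c$, as a time-independent model of a cortex that is ready to hallucinate. Stripes of every orientation can now grow, and the question is which pattern the stimulus sends into the blank field, if any.

Our main finding is that, under the assumptions of Section 2.1, it sends a tunnel at the linear spreading speed, unless a certain holomorphic function vanishes identically (Theorem 3). Rings of fixed contrast are obtained at times $T+o(T)$ for every large $T$. Fainter rings precede them at all large times. We then show that this function is non-zero whenever the angular mean of the stimulus is non-zero. For funnels and analytic $f$, it is non-zero exactly when $f$ is not odd (Theorem 7). No smallness or genericity is assumed, and $\mu$ need not be close to $\mu_c$.

We end this section with related work. Nicks et al. (2021) derived amplitude equations near threshold for stimuli filling the visual field, and simulated localised ones. Our theorems are counterparts of the hair-trigger and spreading theorems of Aronson and Weinberger (1978), which rest on the comparison principle. Hamel and Ryzhik (2014) dispense with that principle, but use the positivity of solutions. Neither property holds for (NF).

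For pattern-forming equations, the linear speed was predicted by Dee and Langer (1983). It was proved to be an upper bound for the Swift–Hohenberg equation by Collet and Eckmann (2002) and Ebert et al. (2004). Holzer and Scheel (2014) showed, at the linear level, that stripes parallel to a front spread fastest. The nonlinear selection theorems without comparison principle surveyed by Avery et al. (2025) concern data close to a given front. To our knowledge, no lower bound on the spreading speed was available for (NF) above its Turing threshold.

**Notation.** Fix an angular period $P>0$ and let $\mathcal C=\mathbb R\times(\mathbb R/P\mathbb Z)$, with measure $dx=dx_1dx_2/P$. Convolutions with $\omega$ are taken over $\mathbb R^2$. We write $\bar u(x_1)$ for the mean of $u$ in $x_2$, and $\|u\|_{p,\eta}=\|e^{\eta x_1}u\|_{L^p(\mathcal C)}$. For $\nu=\eta+i\xi$ and $k\in(2\pi/P)\mathbb Z$, set

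$$\tilde u(\nu,k)=\int_{\mathcal C}e^{\nu x_1+ikx_2}u\,dx,\qquad \int\!\cdots d\Xi=\frac1{2\pi}\sum_k\int_{\mathbb R}\cdots d\xi .$$

Thus $\|u\|_{2,\eta}^2=\int|\tilde u|^2d\Xi$. We omit $k$ when $k=0$. The letter $C$ denotes positive constants, and $H$ is the Heaviside function.

## 2. Neural field equation

Ermentrout and Cowan (1979) identified geometric hallucinations with the patterns that bifurcate from the rest state at a Turing instability. We keep their isotropic description of V1, and follow the solution of the Cauchy problem instead of a bifurcating branch.

### 2.1 Assumptions on the model

The kernel is

$$\omega(x)=\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-\kappa\,\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2},\qquad \kappa\ge1,\quad \sigma_2\ge\sqrt2\,\sigma_1>0 .$$

This covers both kernels simulated by Tamekue et al. (2022). The radial Fourier transform $\hat\omega(q)=e^{-2\pi^2\sigma_1^2q^2}-\kappa e^{-2\pi^2\sigma_2^2q^2}$ is maximal at some $q_c>0$, and is positive and decreasing beyond it. We set $\mu_c=1/\hat\omega(q_c)$.

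The response $f$ is bounded, non-decreasing and 1-Lipschitz, with $f(0)=0$ and $1-f'(s)\le C|s|$ almost everywhere. Hence $h(s):=s-f(s)$ satisfies $|h(s)|\le\min(|s|,Cs^2)$.

A *stimulus* is a bounded measurable function $I$ on $\mathcal C$ that vanishes for $x_1>0$. Peripheral stimuli are obtained by reflecting $x_1$.

### 2.2 Mathematical preliminaries

Rescale space so that $\sigma_2^2=2$ and $\sigma_1^2=2r$, where $0<r\le1/2$. The operator $-1+\mu\omega*$ multiplies $\tilde u(\nu,k)$ by

$$L_k(\nu)=\mu\big(e^{r(\nu^2-k^2)}-\kappa e^{\nu^2-k^2}\big)-1,\qquad L:=L_0 .$$

Note that $1+L_k$ has Gaussian decay in $(\xi,k)$, locally uniformly in $\eta$.

The norm of $\mu\omega*$ for $\|\cdot\|_{p,\eta}$ is at most $B(\eta)=\mu(e^{r\eta^2}+\kappa e^{\eta^2})$. So (NF) has a unique global solution, and Gronwall's lemma gives

$$\|a(t)\|_{p,\eta}\le t\,e^{B(\eta)t}\|I\|_{p,\eta},\qquad \eta>0,\quad 1\le p\le\infty. \tag{1}$$

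Moreover,

$$a=(1-e^{-t})I+\mu\,\omega*v,\qquad v(t)=\int_0^te^{s-t}f(a(s))\,ds. \tag{2}$$

Thus $a$ and $\partial_ta$ are bounded. On $\{x_1>0\}$, $a$ is bounded and Lipschitz with constants independent of $I$. From (2) we also obtain

$$\partial_t\tilde v=L_k\tilde v+\tilde S,\qquad S:=(1-e^{-t})I-h(a), \tag{3}$$

$$a(x,t)=\int(1+L_k)\,\tilde v\,e^{-\nu x_1-ikx_2}\,d\Xi\qquad(x_1>0,\ \eta>0). \tag{4}$$

Let $\Lambda(\eta)=\max_\xi\operatorname{Re}L(\eta+i\xi)$. This function is continuous, and $\Lambda(0)=\mu/\mu_c-1$.

**Lemma 1.** *Let $\eta>0$.*

*(a) There is $\xi(\eta)\in(0,\frac\pi{2\eta})$, smooth in $\eta$, such that $\operatorname{Re}L(\eta+i\xi)$ increases on $[0,\xi(\eta)]$ and decreases on $[\xi(\eta),\frac\pi{2\eta}]$. At $\nu(\eta):=\eta+i\xi(\eta)$ one has $\operatorname{Re}L''>0$.*

*(b) $\operatorname{Re}L_k(\eta+i\xi)\le\Lambda(\eta)$, with equality exactly at $(\xi,k)=(\pm\xi(\eta),0)$.*

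*(c) $\Lambda$ is increasing, $\Lambda'(\eta)=L'(\nu(\eta))$ and $\Lambda''(\eta)>0$.*

**Proof.** For $\xi>0$ put $s=\eta^2-\xi^2$, $\tau=2\eta\xi$ and $\varphi=\arg\nu\in(0,\pi/2)$. Then $\operatorname{Re}L=\mu g-1$, where

$$g(\xi)=e^{rs}\cos r\tau-\kappa e^s\cos\tau,\qquad g'(\xi)=2|\nu|\big[\kappa e^s\sin(\varphi+\tau)-re^{rs}\sin(\varphi+r\tau)\big].$$

(a) Let $\tau\le\pi$, so that $\sin(\varphi+r\tau)>0$. If $\varphi+\tau\ge\pi$, then $g'<0$. On the interval where $\varphi+\tau<\pi$, $g'$ is a positive function times $e^Q-1$, with

$$Q=\log\frac\kappa r+(1-r)s+\int_r^1\tau\cot(\varphi+p\tau)\,dp .$$

We have $Q(0^+)>0$, and $Q\to-\infty$ at the other end. With $\theta=\varphi+p\tau$,

$$\partial_\xi(\tau\cot\theta)=\frac{\eta}{\sin^2\theta}\big[\sin2\theta-\sin2\varphi-2(\theta-\varphi)\big]\le0 .$$

Hence $Q'<0$, and $g'$ has a single zero $\xi(\eta)$. There $\operatorname{Re}L''=-\mu g''>0$. Smoothness follows from the implicit function theorem.

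(b) Let $\xi_0=\pi/(2\eta)$, $y=\pi^2/\eta^2$ and $s_0=\eta^2-y/4$. Then $g(\xi_0)=e^{rs_0}\cos r\pi+\kappa e^{s_0}$, with $\cos r\pi\ge0$. We claim that $g(\xi)<g(\xi_0)$ for $\xi>\xi_0$.

If $\tau\le(2/r-1)\pi$, this follows from $\cos r\tau\le\cos r\pi$ and $s<s_0$. Otherwise $s<s_0-\Delta$ with $\Delta=y(1-r)/r^2$, so $g<e^{r(s_0-\Delta)}+\kappa e^{s_0-\Delta}$. This is at most $\kappa e^{s_0}$, because

$$e^{(1-r)s_0+r\Delta}(1-e^{-\Delta})\ge e^{(\eta^2+y)/2}(1-e^{-y/2})\ge\frac{\eta^2y}{4}>1 .$$

As $g$ is even, the case $k=0$ is settled.

The harmonic function $\operatorname{Re}L$ is even, non-constant and bounded on vertical strips. So $\operatorname{Re}L(\zeta)<\Lambda(\eta)$ whenever $|\operatorname{Re}\zeta|<\eta$. For $k\neq0$ we have $L_k(\nu)=L(\zeta)$ with $\zeta^2=\nu^2-k^2$, and

$$2(\operatorname{Re}\zeta)^2=|\nu^2-k^2|+\operatorname{Re}(\nu^2)-k^2<2\eta^2 .$$

(c) The same maximum principle shows that $\Lambda$ increases. Since $L'(\nu(\eta))$ is real, it equals $\Lambda'(\eta)$. Then $\Lambda''=(1+i\xi')L''$, whence $\Lambda''\operatorname{Re}(1/L'')=1$. ∎

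From now on $\mu>\mu_c$, unless stated otherwise. Then $\Lambda(0)>0$, and $\Lambda(\eta)\ge\mu\kappa e^{s_0}-1$ grows superlinearly. The *linear spreading speed*

$$c_*=\min_{\eta>0}\frac{\Lambda(\eta)}{\eta}>0$$

is therefore attained at a single point $\eta_*$. We have $\Lambda'(\eta_*)=c_*$, and $\Lambda(\eta)/\eta$ increases strictly for $\eta\ge\eta_*$. Put $\xi_*=\xi(\eta_*)$.

The next lemma combines the exponential weight of Collet and Eckmann (2002) with the classical Lur'e–Postnikov function $F(s)=\int_0^sf$ of absolute stability theory.

**Lemma 2.** *For every stimulus and every $\eta>0$, one has $\|a(t)\|_{2,\eta}+\|a(t)\|_{\infty,\eta}\le C_\eta e^{\Lambda(\eta)t}$. In particular,*

$$|a(x,t)|\le C\min\big(1,e^{-\eta_*(x_1-c_*t)}\big). \tag{5}$$

**Proof.** Since $0\le f'\le1$, we have $f(s)^2\le sf(s)$ and $f(s)^2\le2F(s)\le s^2$. Let $V=2\int e^{2\eta x_1}F(a)\,dx$. Multiplying (NF) by $e^{2\eta x_1}f(a)$ and using Plancherel's identity gives

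$$\tfrac12V'\le\int\operatorname{Re}L_k\,\big|\widetilde{f(a)}\big|^2d\Xi+\|I\|_{2,\eta}\|f(a)\|_{2,\eta}. \tag{6}$$

The right side is at most $\Lambda(\eta)V+C\sqrt V$. So $\|f(a)\|_{2,\eta}\le\sqrt V\le Ce^{\Lambda(\eta)t}$. We conclude from (2) by the inequalities of Young and Cauchy–Schwarz. ∎

**Remark 1.** If $\mu<\mu_c$, then $-1<\Lambda(\eta)<0$ for small $\eta>0$. Since $sf(s)\ge F(s)$, the same computation gives $V'\le\Lambda(\eta)V+C\sqrt V$. Hence $|a|\le Ce^{-\eta x_1}$ for all times, and rings of fixed contrast cannot travel.

### 2.3 Binary representation of tunnels

As in Tamekue et al. (2022), the percept is black where $a>0$ and white elsewhere. We also keep track of its contrast.

**Definition 1.** The activity *displays $N$ rings of contrast $\delta>0$ at $(X,t)$* if, for one choice of sign,

$$\pm(-1)^j\,a(X+j\pi/\xi_*,\,x_2,\,t)>\delta\qquad\text{for all }x_2\text{ and }j=0,\dots,N-1 .$$

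A stimulus *launches a tunnel* if, for every $N$, there is $\delta_N>0$ with the following property. For every large $T$, the activity displays $N$ rings of contrast $\delta_N$ at some $(X_T,t_T)$, where $t_T/T\to1$ and $X_T/T\to c_*$.

In the retina, these are $N$ complete circles, alternately black and white.

## 3. Invasion by a tunnel

Let $\Gamma(\eta)=c_*\eta$ for $\eta<2\eta_*$, and $\Gamma(\eta)=2\Lambda(\eta/2)$ otherwise. Then $\Gamma$ is continuous, and $0<\Gamma<\Lambda$ on $(\eta_*,\infty)$. Using $|h(a)|\le Ca^2$, with (5) in the first range and the $L^2$ bound of Lemma 2 in the second, we get

$$\|S(t)\|_{1,\eta}\le C_\eta e^{\Gamma(\eta)t}. \tag{7}$$

So the *amplitude*

$$A(\nu)=\int_0^\infty e^{-L(\nu)t}\tilde S(\nu,t)\,dt=\frac{\tilde I(\nu)}{L(L+1)}-\int_0^\infty\!\!\int_{\mathcal C}e^{\nu x_1-Lt}h(a)\,dx\,dt \tag{8}$$

is holomorphic in the open set

$$U=\Big\{\eta+i\xi:\ \eta>\eta_*,\ 0<\xi<\tfrac{\pi}{2\eta},\ \operatorname{Re}L(\eta+i\xi)>\Gamma(\eta)\Big\}.$$

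By Lemma 1, each vertical section of $U$ is an interval containing $\nu(\eta)$. Hence $U$ is connected. A similar transform of the nonlinearity was used for the Fisher–KPP equation by Berestycki, Brunet and Derrida (2018).

**Theorem 3.** *Let $\omega$ and $f$ be as in Section 2.1, and let $\mu>\mu_c$. Every stimulus with $A\not\equiv0$ launches a tunnel, and $\delta_N$ can be chosen to depend only on $N,\omega,f,\mu$ and $P$. In particular, for $0<\delta\le\delta_1$,*

$$\lim_{t\to\infty}\frac1t\sup\big\{x_1:\ |a(x_1,x_2,s)|\ge\delta\text{ for some }x_2\text{ and some }s\le t\big\}=c_* .$$

The theorem follows from the next three results. The first describes the region ahead of the front, where the activity is exponentially small.

**Proposition 4.** *Assume $A\not\equiv0$. For every $\eta$ outside a discrete subset of $(\eta_*,\infty)$, with $\eta>\eta_*$, there is $A_\eta\in\mathbb C\setminus\{0\}$ such that*

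$$\sqrt t\,e^{\eta x_1-\Lambda(\eta)t}a(x,t)=\operatorname{Re}\big(A_\eta e^{i[t\operatorname{Im}L(\nu(\eta))-\xi(\eta)x_1]}\big)+o(1)$$

*as $t\to\infty$, uniformly in $x_2$ and for bounded $x_1-\Lambda'(\eta)t$. Consequently, for $0<\eta_1<\eta_*$,*

$$\|a(t)\|_{\infty,\eta_1}\ge e^{c_*\eta_1t-o(t)}. \tag{9}$$

**Proof.** Discard the $\eta$ for which $A(\nu(\eta))=0$. By (3) and (7),

$$|\tilde v|\le Ct\,e^{t\max(\operatorname{Re}L_k,\Gamma(\eta))}.$$

By Lemma 1(b), the part of (4) outside small neighbourhoods of $(\pm\xi(\eta),0)$ is $O(e^{-\eta x_1+(\Lambda(\eta)-\varepsilon)t})$ for some $\varepsilon>0$. The two neighbourhoods give conjugate contributions.

Near $(\xi(\eta),0)$ we have $\tilde v=Ae^{Lt}+O(e^{\Gamma(\eta)t})$. The phase $L(\nu)-\Lambda'(\eta)\nu$ is stationary at $\nu(\eta)$, where $\operatorname{Re}L''>0$. Laplace's method gives the expansion, with $A_\eta=2(1+L)A/\sqrt{2\pi L''}$ evaluated at $\nu(\eta)$.

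It follows that $\liminf t^{-1}\log\|a(t)\|_{\infty,\eta_1}\ge\Lambda(\eta)-(\eta-\eta_1)\Lambda'(\eta)$. Letting $\eta\downarrow\eta_*$ proves (9). ∎

Estimate (9) only yields an activity $e^{-o(t)}$ near $x_1=c_*t$. To reach order one, we slide a barrier towards the solution. The barrier is not a supersolution. A Fourier argument shows instead that it cannot be touched where the equation is nearly linear.

**Proposition 5.** *Let $\eta_1<\eta_*$ be close enough to $\eta_*$. There is $C_0$, independent of $I$, with the following property. If $A\not\equiv0$, then for every large $T$ there are $t_0=T+o(T)$, $c=c_*+o(1)$ and a point $x^0$ with $x_1^0=c_*T+o(T)$, such that*

$$|a(x^0,t_0)|\ge C_0^{-1},\qquad |a(x,t)|\le C_0e^{-\eta_1(x_1-x^0_1-c(t-t_0))}\quad\text{for }x\in\mathcal C,\ |t-t_0|\le\sqrt T .$$

**Proof.** Here $C$ is independent of $I$ and $T$, while $C_I$ may depend on $I$.

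*Step 1: the barrier.* By (9), there is $D=o(T)$ with $D\ge1$ and $\|a(T)\|_{\infty,\eta_1}\ge e^{\eta_1(c_*T-D)}$. Put $M=\sqrt{TD}$, $\theta=(\eta_*-\eta_1)/3$ and $\eta_2=\eta_1+2\theta$. Define $\beta(y)=\eta_1y+\beta_1(y)+\beta_2(y)$, where $\beta_1=\beta_2=0$ for $y\le0$ and

$$\beta_1(y)=\theta y-2\log\Big(1+\frac{\theta y}2\Big),\qquad\beta_2(y)=\theta\int_0^y\min\Big(1,\frac sM\Big)ds\qquad(y\ge0).$$

These functions are convex and $C^1$, and $\eta_1\le\beta'\le\eta_2$. Let

$$X(t)=Z+c_*t+\frac{c_*(t-T)^2}{2T},$$

which is non-decreasing for $t\ge0$. Take the smallest $Z$ such that

$$|a(x,t)|\le e^{-\beta(x_1-X(t))}\qquad\text{for all }x\in\mathcal C,\ t\ge0 . \tag{10}$$

By (5) and the choice of $D$, it exists and $-D\le Z\le C_I$. By (2), $v$ also satisfies (10).

Since $Z$ is minimal and $\beta$ is Lipschitz, there is a point with

$$|a(x^0,t_0)|\ge\tfrac12e^{-\beta(y_0)},\qquad y_0:=x_1^0-X(t_0).$$

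Boundedness of $a$ gives $y_0\ge-C_I$, so $x_1^0>0$ for large $T$. The uniform bound on $\{x_1>0\}$ then gives $y_0\ge-C$. Comparison with (5) yields

$$\theta\max(y_0,0)+\frac{\eta_*c_*(t_0-T)^2}{2T}\le C_ID .$$

Hence $y_0=o(M)$ and $t_0=T+o(T)$. Also $x_1^0=c_*T+o(T)$, and $c:=X'(t_0)\to c_*$.

Write $z=x_1-x_1^0-c(t-t_0)$. For $|t-t_0|\le\sqrt T$, $X$ differs from its tangent by at most $c_*/2$. So, for large $T$,

$$|a|+|v|\le Ce^{-\beta(y_0+z)},\qquad|S|\le Ce^{-\beta(y_0+z)}\min\big(1,e^{-\beta(y_0+z)}\big). \tag{11}$$

The term $I$ in $S$ is covered because $y_0+z\to-\infty$ uniformly on $\{x_1\le0\}$. It remains to prove that $y_0\le C$.

*Step 2: two integrals.* Assume $y_0\ge1$. Set

$$\eta=\beta'(y_0),\qquad d=\min(y_0,\sqrt M),\qquad J(z)=\beta(y_0+z)-\beta(y_0)-\eta z\ge0 .$$

On $(y_0-d,y_0+d)\subset(0,M)$ we have $\beta''\ge1/(Cd^2)$. By convexity, $J(z)\ge|z|/(Cd)$ for $|z|\ge d$.

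Moreover, $J$ dominates the same expression formed with $\beta_1$ alone. With $y=y_0+z$, this gives $e^{-J}\le C(1+y)^2y_0^{-2}$ for $y\ge0$, and $e^{-J}\le Ce^{-\beta_1'(1)|y|}y_0^{-2}$ for $y\le0$. Therefore

$$\int e^{-J}dz\le Cd,\qquad\int e^{-J}\min\big(1,e^{-\beta(y_0+z)}\big)dz\le Cy_0^{-2}. \tag{12}$$

*Step 3: the contact is shallow.* With $\nu=\eta+i\xi$, let $w(\xi,k,t)=e^{\beta(y_0)}\int e^{\nu z+ikx_2}v\,dx$. By (3), (11) and (12),

$$|w|\le Cd,\qquad|\partial_tw-(L_k-c\nu)w|\le Cy_0^{-2}\qquad(|t-t_0|\le\sqrt T).$$

Let $\varrho=\operatorname{Re}L_k-c\eta$ and $0<R\le\sqrt T$. Integrate forwards from $t_0-R$ when $\varrho\le0$, and backwards from $t_0+R$ when $\varrho>0$. In both cases,

$$|w(\xi,k,t_0)|\le C\big(d\,e^{-R|\varrho|}+Ry_0^{-2}\big).$$

We now use Lemma 1, with $\eta_1$ close to $\eta_*$ and $T$ large. Outside fixed neighbourhoods of $(\pm\xi_*,0)$, we have $\varrho\le-1/C$. Inside them, $\partial_\xi^2\varrho\le-1/C$, and the maximum $\Lambda(\eta)-c\eta$ is at least $1/C$, since $\eta\le\eta_2<\eta_*$. So $\varrho$ has at most four zeros, which are uniformly simple, and

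$$\int|1+L_k|\,e^{-R|\varrho|}\,d\Xi\le C/R .$$

Formula (4) at $(x^0,t_0)$ now gives

$$\tfrac12\le e^{\beta(y_0)}|a(x^0,t_0)|\le C_1\Big(\frac dR+\frac R{y_0^2}\Big),$$

with $C_1$ independent of $I$ and $T$. The choice $R=4C_1d$ is admissible because $d^2\le M=o(T)$. Since $d\le y_0$, it yields $y_0\le16C_1^2$. ∎

The last ingredient identifies the pattern near the contact point.

**Lemma 6.** *Fix $N$, and let $\eta_1<\eta_*$ be close enough to $\eta_*$. Let $a\not\equiv0$ be continuous on $\mathcal C\times\mathbb R$ and satisfy, for some $C_0$,*

$$a(t)=\int_{-\infty}^te^{s-t}\mu\,\omega*f(a(s))\,ds,\qquad|a|\le C_0e^{-\eta_1(x_1-c_*t)}. \tag{13}$$

*Then $a$ displays $N$ rings of some positive contrast at some $(X,t)$.*

**Proof.** Put $\eta=2\eta_1-\eta_*<\eta_1$ and $\varepsilon=\Lambda(\eta)-c_*\eta>0$. Below, $o(1)$ refers to $\eta_1\to\eta_*$, and is uniform in $a$ and $C_0$. Since $\varepsilon=o(1)$, we may assume $\varepsilon\le c_*\eta$. Define

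$$u=e^{\eta(x_1-c_*t)}a,\qquad w=e^{\eta(x_1-c_*t)}f(a),\qquad V=2\int e^{2\eta(x_1-c_*t)}F(a)\,dx .$$

Then $\|w\|_2^2\le V\le\|u\|_2^2$. These quantities are bounded in $t$, by (13) and the boundedness of $a$. Write $\hat w=\tilde w(i\xi,k)$ and $\Delta=\Lambda(\eta)-\operatorname{Re}L_k(\eta+i\xi)\ge0$. Inequality (6) without input reads

$$\tfrac12V'\le-c_*\eta V+\Lambda(\eta)\|w\|_2^2-\int\Delta|\hat w|^2d\Xi .$$

Denote by $\langle\cdot\rangle$ the integral over $t\in\mathbb R$ against $e^{-2\varepsilon|t|}$. Integration by parts gives $\langle V'\rangle\ge-2\varepsilon\langle V\rangle$, so

$$\Big\langle\int\Delta|\hat w|^2d\Xi\Big\rangle\le2\varepsilon\,\langle\|w\|_2^2\rangle. \tag{14}$$

By (13), $\hat u(t)=(1+L_k)\int_0^\infty e^{-(1+c_*\eta)s}\hat w(t-s)\,ds$. Minkowski's inequality gives $\langle|\hat u|^2\rangle\le|1+L_k|^2\langle|\hat w|^2\rangle$.

The function $(k^2+|1+e^{i\pi\xi/\xi_*}|^2)\,|1+L_k|^2$ is uniformly bounded, and is small near $(\pm\xi_*,0)$. Outside any neighbourhood of these points, $\Delta$ is bounded away from zero when $\eta$ is close to $\eta_*$. With $l=\pi/\xi_*$, (14) therefore implies

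$$\big\langle\|\partial_{x_2}u\|_2^2+\|u(\cdot+l,\cdot)+u\|_2^2\big\rangle=o(1)\,\langle\|u\|_2^2\rangle .$$

By Poincaré's inequality, $\langle\|\bar u\|_2^2\rangle\ge\frac12\langle\|u\|_2^2\rangle>0$. Set

$$E(x_1,t)=\max_{x_2}|u-\bar u|+|\bar u(x_1+l,t)+\bar u(x_1,t)| .$$

Sobolev's inequality on the circle gives $\langle\|E\|_2^2\rangle=o(1)\langle\|\bar u\|_2^2\rangle$. Once this $o(1)$ is below $N^{-2}$, there is a point $(X,t)$ with

$$\sum_{j=0}^{N-1}E(X+jl,t)<|\bar u(X,t)| .$$

By telescoping, $|(-1)^ju(X+jl,x_2,t)-\bar u(X,t)|<|\bar u(X,t)|$ for all $x_2$ and $0\le j<N$. This gives the rings. ∎

**Proof of Theorem 3.** Given $N$, fix $\eta_1$ as in Proposition 5 and Lemma 6, and take $C_0$ from Proposition 5. Let $\mathcal K$ be the set of solutions of (13) with $|a(0,0)|\ge C_0^{-1}$. It does not depend on $I$. Its elements are uniformly bounded and Lipschitz, so $\mathcal K$ is compact for locally uniform convergence.

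Consider the property of displaying $N$ rings of contrast $1/n$ at some $(X,t)\in[-n,n]^2$. It is open, and becomes weaker as $n$ grows. By Lemma 6 and compactness, a single $n$ works for all of $\mathcal K$.

By (2) and Proposition 5, any sequence of translates $a(x^0+\cdot,t_0+\cdot)$ with $T\to\infty$ has a subsequence converging to an element of $\mathcal K$. Indeed, the stimulus and the initial time recede to $-\infty$. So these translates have the property for all large $T$, and we take $\delta_N=1/n$. The last assertion follows from the case $N=1$ and (5). ∎

## 4. Billock and Tsou's experiments

Call a stimulus *alternating* if $I(x_1,x_2+P/2)=-I(x_1,x_2)$. The foveal funnel

$$I(x)=\gamma\cos(2\pi\lambda x_2)H(-x_1),\qquad\gamma>0,\quad P=1/\lambda, \tag{15}$$

is alternating, and so is its black-and-white version.

Besides analytic responses, we treat the family $f_{m\alpha}(s)=\max(-m,\min(1,\alpha s))$ of Tamekue et al. (2022), with $m,\alpha>0$. Let $G(\mu,\lambda)\in(0,\infty]$ be $\sup_t\|a(t)\|_\infty$ for the linear equation, $f(s)=s$, with input (15) and $\gamma=1$.

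**Theorem 7.** *Let $\omega$ be as in Section 2.1. In (i) and (ii), let $f$ be as in Section 2.1 and $\mu>\mu_c$.*

*(i) Every stimulus with $\bar I\not\equiv0$ launches a tunnel.*

*(ii) If $f$ is real-analytic, a non-zero alternating stimulus launches a tunnel if and only if $f$ is not odd.*

*(iii) Let $f=f_{m\alpha}$ with $m>0$ and $\alpha\mu>\mu_c$, and compute $c_*,\xi_*$ with the coupling $\alpha\mu$. The funnel (15) launches a tunnel if and only if*

$$m\ne1\qquad\text{and}\qquad\alpha\gamma\,G(\alpha\mu,\lambda)>\min(1,m).$$

*In the negative cases of (ii) and (iii), $\bar a\equiv0$, so not even one ring is ever displayed.*

The idea is that $L(\nu)$ is of order $e^{\eta^2}$ far out in $U$. There (8) only sees the first instants at which the source has an angular mean, and no later dynamics can cancel them.

**Proof.** In (iii), $\alpha a$ solves (NF) with response $f_{m1}$, coupling $\alpha\mu$ and input $\alpha I$. So we may take $\alpha=1$. Write $a^\sharp(x,t)=a(x_1,x_2+P/2,t)$.

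*The negative cases.* If $I$ is alternating and $f$ is odd, uniqueness gives $a^\sharp=-a$, hence $\bar a=0$. If $\gamma G\le\min(1,m)$ in (iii), the linear solution also solves (NF), and again $\bar a=0$.

In all other cases it suffices, by Theorem 3, to derive a contradiction from $A\equiv0$. For large $\eta$ and $3\pi/4\le2\eta\xi<\pi$, we have

$$C^{-1}e^{\eta^2}\le\operatorname{Re}L\le|L|\le Ce^{\eta^2},\qquad\Gamma(\eta)\le2B(\eta/2)\le Ce^{\eta^2/4}.$$

These points therefore lie in $U$. By (1), for large $\eta$,

$$\int e^{\eta x_1}a^2\,dx\le Ct^2e^{2B(\eta/2)t}. \tag{16}$$

*Case (i).* On the curve $2\eta\xi=3\pi/4$, (8) and (16) give

$$|\tilde I(\nu)|\le C|L|^2(\operatorname{Re}L)^{-3}\le Ce^{-\eta^2}.$$

Since $I$ is real, the same holds on the conjugate curve. Between the two curves, $e^{\nu^2}\tilde I(\nu)=O(e^{\eta^2})$. Multiplying by $e^{-\varepsilon\nu^3}$, applying the maximum principle and letting $\varepsilon\to0$, we see that this function is bounded there.

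Thus the Laplace transform of $\bar I$, a bounded function supported in $x_1\le0$, decays faster than any exponential on the real axis. This forces $\bar I=0$. Indeed, for every $R>0$, $e^{R\nu}\tilde I(\nu)$ is bounded on $\operatorname{Re}\nu\ge1$, by the Phragmén–Lindelöf principle in each quadrant. The Paley–Wiener theorem then gives $\bar I=0$ on $x_1>-R$.

*Cases (ii) and (iii): reduction.* For large $\eta$, $\operatorname{Im}L$ is negative at $2\eta\xi=3\pi/4$ and positive at $2\eta\xi=\pi$. Choose $\nu=\eta+i\xi$ in between with $\ell:=L(\nu)$ real. As $\eta\to\infty$, we have $\ell\asymp e^{\eta^2}$ and $\xi\to0$.

Let $f_e(s)=f(s)+f(-s)$ and $b=a+a^\sharp$. Write $f(a^\sharp)-f(-a)=qb$, with $q=1$ where $b=0$. Then $0\le q\le1$, and by (5),

$$1-q\le C(|a|+|a^\sharp|)\le Ce^{-\eta_*(x_1-c_*t)} .$$

Since $I$ is alternating,

$$\partial_tb=-b+\mu\,\omega*(qb+f_e(a)),\quad b(0)=0,\qquad h(a)+h(a^\sharp)=(1-q)b-f_e(a).$$

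Introduce the weights $\phi=e^{\eta x_1-\ell t}$ and $\psi=e^{-\eta_*(x_1-c_*t)}\phi$ on $\mathcal C\times[0,\infty)$. As $\tilde I(\nu)=0$, the identity $A(\nu)=0$ gives

$$\Big|\iint e^{i\xi x_1}f_e(a)\,\phi\Big|\le C\iint|b|\,\psi .$$

The last integral is finite by (1). The equation for $b$ gives

$$\iint|b|\,\psi\le\frac{B(\eta-\eta_*)}{1+\ell-c_*\eta_*}\iint\big(|b|+|f_e(a)|\big)\psi ,$$

and the prefactor is $O(e^{-2\eta_*\eta})$. Hence

$$\Big|\iint e^{i\xi x_1}f_e(a)\,\phi\Big|=o(1)\iint|f_e(a)|\,\psi. \tag{17}$$

We shall find a compact set $K$, independent of $\eta$, on which $f_e(a)$ does not change sign, and such that

$$Y:=\iint_K|f_e(a)|\,\phi>0,\qquad\iint_{K^c}|f_e(a)|\,(\phi+\psi)=o(Y). \tag{18}$$

Then the left side of (17) is $(1+o(1))Y$, because $\xi\to0$. The right side is $o(Y)$, because $\psi\le C\phi$ on $K$. This is the required contradiction.

*The set $K$ in case (ii).* Here $f_e(s)/|s|^p$ has a non-zero limit at $0$ for some $p\ge2$. By (2), $|a|\le Ct$ and $|a-tI|\le Ct^2$. Choose $R$ with $I\not\equiv0$ on $\{x_1>1-R\}$, and let $K=\{-R\le x_1\le0,\ t\le t_1\}$. For small $t_1>0$, $f_e(a)$ has one sign on $K$, and

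$$Y\ge C^{-1}e^{(1-R)\eta}\,\ell^{-p-1}.$$

The region $x_1<-R$ contributes $O(e^{-R\eta}\ell^{-p-1})$ to the integral over $K^c$. The region $x_1\le0$, $t>t_1$ contributes $O(e^{-\ell t_1})$. On $x_1>0$ we have $a=\mu\omega*v$, so (1) and (2) give

$$\int_{x_1>0}e^{\eta x_1}|a|^p\,dx\le C\,B(\eta/2)^2\,t^{p+2}e^{2B(\eta/2)t}.$$

This region contributes $O(\ell^{1/2}\ell^{-p-3})$. All three contributions are $o(Y)$.

*The set $K$ in case (iii).* Let $s_0=\min(1,m)$. Since $m\neq1$, $f_e$ has one sign and vanishes exactly on $[-s_0,s_0]$. Since $\gamma G>s_0$, the time $t_0=\inf\{t:\|a(t)\|_\infty>s_0\}$ is finite and positive.

Up to time $t_0$, $a$ equals the linear solution $\gamma u(x_1,t)\cos kx_2$, where $k=2\pi\lambda$. The kernel is even, so almost everywhere

$$u(x_1,t)+u(-x_1,t)=u_\infty(t):=\int_0^te^{sL_k(0)}ds .$$

By (1), $u\to0$ as $x_1\to+\infty$. Hence $u\to u_\infty$ as $x_1\to-\infty$, and both limits are uniform for $t\le t_0$. Moreover,

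$$0\neq\int e^{\eta x_1}u(x_1,t_0)\,dx_1=\frac{e^{t_0L_k(\eta)}-1}{\eta L_k(\eta)}=O(e^{-\eta^2})\qquad(\eta\to+\infty).$$

No non-negative function has such a transform. So $u(\cdot,t_0)<0$ on a set of positive measure, and $u(\cdot,t_0)>u_\infty(t_0)$ on the reflected set. Therefore $\gamma u_\infty(t)\le\gamma u_\infty(t_0)<s_0$ for $t\le t_0$.

As $\partial_ta$ is bounded, there are $R$ and $t_1>t_0$ such that $f_e(a)=0$ for $|x_1|\ge R$ and $t\le t_1$. Take $K=\{|x_1|\le R,\ t\le t_1\}$. By the definition of $t_0$,

$$Y\ge C^{-1}e^{-R\eta-\ell(t_0+t_1)/2}.$$

By (16) and $|f_e(s)|\le Cs^2$, the region $t>t_1$ contributes at most $e^{-(1-o(1))\ell t_1}=o(Y)$. This proves (18). ∎

Billock and Tsou's subjects saw no rays in the surround. For fine funnels, the model has this property at all times.

**Proposition 8.** *Let $\omega$ and $f$ be as in Section 2.1. If $1/P\ge q_c$ and $\mu\hat\omega(1/P)<1$, there is $\eta>0$ such that every stimulus gives $|a-\bar a|\le Ce^{-\eta x_1}$ for all $x_1>0$ and $t\ge0$.*

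**Proof.** For small $\eta>0$, $\vartheta:=\sup_{\xi,\,k\ne0}|1+L_k(\eta+i\xi)|<1$. Let $a_1$ be any translate of $a$ in $x_2$. The function $f(a_1)-f(a)$ has zero angular mean and is dominated by $|a_1-a|$. So (2) gives

$$\|(a_1-a)(t)\|_{2,\eta}\le2\|I\|_{2,\eta}+\vartheta\sup_{s\le t}\|(a_1-a)(s)\|_{2,\eta}.$$

This norm is thus bounded, uniformly in $t$ and in the translation. By (2) and Cauchy–Schwarz, $|a_1-a|\le Ce^{-\eta x_1}$ for $x_1>0$. Now average over the translations. ∎

**Remark 2.** For a fine funnel and analytic $f$, Theorem 7 and Proposition 8 leave two outcomes. If $f$ is odd, the activity stays exponentially localised forever. Otherwise rings invade the periphery, and the rays stay exponentially localised. For the kernel and funnel simulated by Tamekue et al. (2022), namely $\sigma_1=0.1$, $\sigma_2=0.5$, $\kappa=4.56$ and $\lambda=2$, this applies when $1.27<\mu<2.2$.

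## 5. Conclusions

Above the Turing threshold, and under the assumptions of Section 2.1, asymmetry of an analytic response function is both necessary and sufficient for a localised funnel to launch a tunnel. The even part of $f$ rectifies the funnel and creates an angular mean. The Gaussian tails of the kernel prevent this mean from being cancelled. Isotropy then makes rings the fastest of the growing modes.

We have not shown that rings of fixed contrast are present at every large time, only at times $T+o(T)$. Nor have we identified the limiting pattern behind the front. Responses whose maximal slope lies away from the rest state, and kernels with $\sigma_2<\sqrt2\sigma_1$, are not covered.

Flicker is not modelled explicitly, and the negative cases of Theorem 7 rely on exact symmetry: by part (i), any angular mean added to the stimulus restores the tunnel. Finally, part (i) shows that a localised tunnel also launches a tunnel. The converse experiment of Billock and Tsou, in which rings evoke rotating rays, is therefore not explained by this mechanism.

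## References

Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. *Biol. Cybern.*, 27, 77–87.

Aronson, D.G. and Weinberger, H.F. (1978). Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.*, 30, 33–76.

Avery, M., Holzer, M., and Scheel, A. (2025). Selection mechanisms in front invasion. arXiv:2512.07764.

Berestycki, J., Brunet, É., and Derrida, B. (2018). A new approach to computing the asymptotics of the position of Fisher–KPP fronts. *EPL*, 122, 10001.

Billock, V.A. and Tsou, B.H. (2007). Neural interactions between flicker-induced self-organized visual hallucinations and physical stimuli. *PNAS*, 104, 8490–8495.

Bolelli, M.V. and Prandi, D. (2024). Neural field equations with time-periodic external inputs and some applications to visual processing. arXiv:2407.17294.

Collet, P. and Eckmann, J.-P. (2002). A rigorous upper bound on the propagation speed for the Swift–Hohenberg and related equations. *J. Stat. Phys.*, 108, 1107–1124.

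Dee, G. and Langer, J.S. (1983). Propagating pattern selection. *Phys. Rev. Lett.*, 50, 383–386.

Ebert, U., Spruijt, W., and van Saarloos, W. (2004). Pattern forming pulled fronts: bounds and universal convergence. *Physica D*, 199, 13–32.

Ermentrout, G.B. and Cowan, J.D. (1979). A mathematical theory of visual hallucination patterns. *Biol. Cybern.*, 34, 137–150.

Hamel, F. and Ryzhik, L. (2014). On the nonlocal Fisher–KPP equation: steady states, spreading speed and global bounds. *Nonlinearity*, 27, 2735–2753.

Holzer, M. and Scheel, A. (2014). Criteria for pointwise growth and their role in invasion processes. *J. Nonlinear Sci.*, 24, 661–709.

MacKay, D.M. (1957). Moving visual images produced by regular stationary patterns. *Nature*, 180, 849–850.

Nicks, R., Cocks, A., Avitabile, D., Johnston, A., and Coombes, S. (2021). Understanding sensory induced hallucinations: From neural fields to amplitude equations. *SIAM J. Appl. Dyn. Syst.*, 20, 1683–1714.

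Tamekue, C., Prandi, D., and Chitour, Y. (2022). Cortical origins of MacKay-type visual illusions: A case for the non-linearity. arXiv:2212.04827.

Tamekue, C., Prandi, D., and Chitour, Y. (2023). A mathematical model of the visual MacKay effect. arXiv:2311.07338.

Tamekue, C., Prandi, D., and Chitour, Y. (2024). Reproducibility via neural fields of visual illusions induced by localized stimuli. arXiv:2401.09108.
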